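\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Prox-Threshold Theorem\\ for PLQ Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Moreau envelope of a piecewise linear-quadratic (PLQ) function is finite everywhere when its parameter is above a certain threshold, and nowhere when the parameter is below it. Hare and Planiden computed this threshold and, in several cases, the domain of the envelope at the threshold. We give a short, self-contained proof of their theorem. It rests on Eaves' criterion that a quadratic function is bounded below on a polyhedral set as soon as it is bounded below on each ray in the set, which we prove in a few lines. The rest follows from the two leading coefficients of a quadratic in one variable. The argument also decides the cases that the original analysis left open.
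\end{abstract}

\noindent\textbf{Keywords:} Moreau envelope, PLQ function, prox-threshold, recession cone

\section{Introduction}\label{sec:intro}

The \emph{Moreau envelope} \cite{moreau} regularizes a function $f$ by minimizing it against a quadratic penalty:
$$e_rf(\bar x):=\inf_x\left\{f(x)+\frac r2\|x-\bar x\|^2\right\}.$$
When $f$ is not convex, a weak penalty may leave this infimum at $-\infty$. The \emph{threshold of prox-boundedness} $\bar r$ separates the values of $r$ that are too small from those that are large enough, and so it limits the parameters available to a proximal method. At $r=\bar r$, finiteness can depend on $\bar x$.

Hare and Planiden \cite{hp} studied these matters for PLQ functions. Their main result \cite[Theorem 4.11]{hp} has two parts. One expresses $\bar r$ and $\dom e_{\bar r}f$ in terms of the pieces of $f$. The other, which carries nearly all of the work, finds the threshold and domain for a single piece \cite[Theorems 4.4, 4.8 and 4.9]{hp}. For this they treat cones first, using $n$-spherical coordinates and compactness, and then reach general polyhedral sets by three arguments with divergent sequences. Some cases remain undecided \cite[Remarks 4.5 and 4.10]{hp}. Planiden \cite[Theorem 3.3]{planiden} later extended the rule for combining thresholds to non-quadratic pieces, taking the thresholds of the pieces as given. There is also a general formula for $\bar r$ in terms of growth at infinity \cite[Exercise 1.24]{rw}, but it does not determine $\dom e_{\bar r}f$.

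We prove both parts by testing boundedness one ray at a time. Bounded sets, cones, general polyhedral sets and the whole space are handled together, and a single identity covers the parameters above, below and at the threshold. The proof of the main theorem uses no spherical coordinates, spectral decomposition, subsequences or structure theory of polyhedra, and it quotes no result from the literature. It gives a necessary and sufficient condition for $\bar x\in\dom e_{\bar r}f$ in every case.

The ray criterion (Lemma \ref{lem:ray}) is due to Eaves \cite{eaves}. It belongs with the existence theorem of Frank and Wolfe \cite{fw}; see also \cite{bo,perold}. Induction on the dimension, and moving to the boundary along a direction of concavity, are established devices in that subject \cite{cw,hh}. The closest argument we know is that of Plutenko \cite[Theorem 4.1 and Lemma 5.3]{plutenko}, who works over ordered fields. He reduces to full dimension, diagonalizes, separates convex, linear and concave cases, and splits the set into orthants to decide boundedness. In our version, one concave direction and one auxiliary hyperplane replace those steps. The contribution of this note is that shortened induction, together with the reduction of the threshold theorem to it. The last step, a minimum over the pieces, is the same as in \cite{hp}.

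Section \ref{sec:prelim} fixes the terminology, and Section \ref{sec:quad} proves the ray criterion. Section \ref{sec:plq} applies it to a single piece and then proves the main result. Section \ref{sec:ex} contains examples, and Section \ref{sec:conc} concludes. Results of \cite{hp} are cited as they appear in its arXiv version.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The norm is Euclidean, and $\dom g$ is the set on which $g$ is finite. A \emph{quadratic function} is a polynomial of degree at most two. A \emph{ray} is a set $\{x+td:t\ge0\}$ with $\|d\|=1$. A set is \emph{polyhedral} if it is empty or has the form
\begin{equation}\label{eq:S}
S=\{x\in\R^n:a_j^\top x\le\beta_j,\ j=1,\dots,k\},
\end{equation}
with $k\ge0$ and every $a_j\ne0$. The \emph{recession cone} of a nonempty set \eqref{eq:S} is
$$R:=\{d\in\R^n:a_j^\top d\le0,\ j=1,\dots,k\}.$$
Substitution in \eqref{eq:S} shows that the ray $\{x+td:t\ge0\}$ lies in $S$ exactly when $x\in S$ and $d\in R$.

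\subsection{Definitions}

\begin{df}
The \emph{threshold} of a proper function $f:\R^n\to\R\cup\{+\infty\}$ is
$$\bar r:=\inf\{r\ge0:\dom e_rf\ne\emptyset\}.$$
\end{df}

Since $f$ is proper, $e_rf$ never equals $+\infty$. Thus $\bar x\in\dom e_rf$ means that $f+\frac r2\|\cdot-\bar x\|^2$ is bounded below.

\begin{df}\label{df:piece}
A \emph{piece} is a function that equals $\frac12x^\top Ax+b^\top x+c$ on a nonempty polyhedral set $S$, with $A$ symmetric, and equals $+\infty$ elsewhere. With $R$ the recession cone of $S$, we put
\begin{align*}
G&:=\inf\{d^\top Ad:d\in R,\ \|d\|=1\},\\
\Phi&:=\{d\in R:\|d\|=1,\ d^\top Ad=G\}.
\end{align*}
In particular, $G=+\infty$ if $R=\{0\}$.
\end{df}

A \emph{PLQ function} is obtained by gluing finitely many pieces $f_1,\dots,f_m$ that agree wherever their domains overlap. Such a function equals $\min_if_i$.

\section{Quadratic Functions on Polyhedral Sets}\label{sec:quad}

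Consider a concave quadratic function of one variable that is bounded below on a closed interval. If the interval is a segment, the minimum is at an endpoint. If it is a half-line, the function must be affine and cannot decrease away from the endpoint, so the same is true. If it is the whole line, the function is constant. The next lemma applies this observation to a family of parallel lines.

\begin{lem}[Eaves' criterion]\label{lem:ray}
A quadratic function $q$ is bounded below on a polyhedral set $S\subseteq\R^n$ if and only if it is bounded below on each ray contained in $S$.
\end{lem}
\noindent\textbf{Proof:} Necessity is clear. We prove sufficiency by induction on $n$, the cases $n=0$ and $S=\emptyset$ being trivial. If the Hessian $M$ of $q$ is positive definite, then $q$ is bounded below on $\R^n$. Otherwise, choose $d\ne0$ with $d^\top Md\le0$, so that $q$ is concave on every line parallel to $d$. With $S$ as in \eqref{eq:S}, consider the hyperplanes
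$$P_0:=\{x:d^\top x=0\},\qquad P_j:=\{x:a_j^\top x=\beta_j\}\quad(j=1,\dots,k).$$
Each $P_j$ is an affine copy of $\R^{n-1}$, in which $q$ is quadratic and $S\cap P_j$ is polyhedral. By induction, there is a $\mu\in\R$ such that $q\ge\mu$ on all $k+1$ sets $S\cap P_j$.

Let $x\in S$ and $L:=S\cap(x+\R d)$. On $L$, the function $q$ is concave and, by hypothesis, bounded below. If $L$ is a segment (possibly a point) or a ray, then $q$ is minimized over $L$ at an endpoint. That endpoint is not interior to $S$, so it lies on one of $P_1,\dots,P_k$. If $L$ is a line, then $q$ is constant on $L$, and $L$ meets $P_0$. In both cases, $q(x)\ge\mu$.\qed

\section{PLQ Functions}\label{sec:plq}

\subsection{General Polyhedral Domains}

We begin with one piece, and find the domain of its envelope for every value of the parameter.

\begin{thm}\label{thm:piece}
Let $f$ be a piece as in Definition \ref{df:piece}, and let $r\ge0$.
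\begin{itemize}
\item[a)] If $r>-G$, then $\dom e_rf=\R^n$.
\item[b)] If $r<-G$, then $\dom e_rf=\emptyset$.
\item[c)] If $r=-G$, then $\bar x\in\dom e_rf$ if and only if
\begin{equation}\label{eq:slope}
\big(Ax+b+r(x-\bar x)\big)^\top d\ge0\quad\text{for all }x\in S,\ d\in\Phi.
\end{equation}
\end{itemize}
In particular, the threshold of $f$ is $\bar r=\max\{0,-G\}$.
\end{thm}
\noindent\textbf{Proof:} Fix $\bar x$, and put $q(x):=\frac12x^\top Ax+b^\top x+c+\frac r2\|x-\bar x\|^2$. By Lemma \ref{lem:ray}, we have $\bar x\in\dom e_rf$ if and only if, for each $x\in S$ and each unit vector $d\in R$, the polynomial
\begin{equation}\label{eq:ray}
q(x+td)=q(x)+t\,\big(Ax+b+r(x-\bar x)\big)^\top d+\frac{t^2}{2}\,(d^\top Ad+r)
\end{equation}
is bounded below on $t\ge0$. In case a), the coefficient of $t^2$ is positive for every such $d$. In case b), it is negative for some such $d$. In case c), it is positive for $d\notin\Phi$ and zero for $d\in\Phi$, and for the latter directions \eqref{eq:ray} is bounded below exactly when the coefficient of $t$ is nonnegative.\qed

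\subsection{Polyhedral Conic Domains}

The single-piece results of \cite{hp} are phrased in terms of a translate of the recession cone. Our main theorem does not need that form, but we derive it to show that nothing has been lost.

\begin{cor}\label{cor:cone}
Let $f$ be a piece, let $\hat x\in S$, and let $\tilde f$ equal $f$ on $\hat x+R$ and $+\infty$ elsewhere. Then $f$ and $\tilde f$ have the same threshold $\bar r$. Moreover, with
$$H(\bar x;d):=\big(A\hat x+b+\bar r(\hat x-\bar x)\big)^\top d,$$
the following hold.
\begin{itemize}
\item[a)] If $G>0$, then $\dom e_{\bar r}f=\dom e_{\bar r}\tilde f=\R^n$.
\item[b)] If $G\le0$ and $\Phi\subseteq\intt R$, then $\dom e_{\bar r}f=\dom e_{\bar r}\tilde f$.
\item[c)] If $G\le0$, then
$$\dom e_{\bar r}f\subseteq\dom e_{\bar r}\tilde f=\{\bar x:H(\bar x;d)\ge0\text{ for all }d\in\Phi\}.$$
\end{itemize}
\end{cor}
\noindent\textbf{Proof:} The two pieces have the same $R$, $G$ and $\Phi$, so Theorem \ref{thm:piece} gives the first claim and a). Suppose $G\le0$, and put $M:=A+\bar rI=A-GI$. The form $w^\top Mw$ is nonnegative on $R$ and vanishes at each $d\in\Phi$. Differentiating it at $d$ gives
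$$v^\top Md\ge0\quad\text{whenever }d+\varepsilon v\in R\text{ for all small }\varepsilon>0.$$
This covers every $v\in R$, and every $v\in\R^n$ if $d\in\intt R$. At $x=\hat x+v$, the left side of \eqref{eq:slope} equals $H(\bar x;d)+v^\top Md$. Hence for $\tilde f$, and under the hypothesis of b) also for $f$, condition \eqref{eq:slope} is equivalent to its special case $x=\hat x$. That special case is always necessary for $f$, so b) and c) follow.\qed

\begin{rem}
Corollary \ref{cor:cone} contains \cite[Theorems 4.8 and 4.9]{hp}, with unit vectors in place of angles. The spherical coordinates in the second of these must be centered at the apex $\hat x$; Example \ref{ex:apex} shows that it fails otherwise. When $S$ is a cone and $\hat x=0$, part c) reads
$$\dom e_{\bar r}f=\{\bar x:(b-\bar r\bar x)^\top d\ge0\text{ for all }d\in\Phi\}.$$
Together with a), this contains \cite[Theorem 4.4]{hp}. It also settles the case of equality left open in \cite[Remark 4.5]{hp}: such points belong to the domain.
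\end{rem}

\subsection{PLQ Functions}

We now prove the main result, which contains \cite[Theorem 4.11]{hp}. No assumption on how the domains of the pieces overlap is needed.

\begin{thm}\label{thm:main}
For $i=1,\dots,m$, let $f_i$ be a piece with data $A_i,b_i,S_i,G_i,\Phi_i$ and threshold $\bar r_i$. Let $f:=\min_if_i$; in particular, $f$ may be any PLQ function. Then $\bar r_i=\max\{0,-G_i\}$, and the threshold of $f$ is
$$\bar r=\max_i\bar r_i.$$
With $\mathcal A:=\{i:\bar r_i=\bar r\}$, we have
$$\dom e_{\bar r}f=\bigcap_{i\in\mathcal A}\dom e_{\bar r}f_i.$$
Explicitly, $\bar x\in\dom e_{\bar r}f$ if and only if, for every $i$ with $G_i=-\bar r$,
$$\big(A_ix+b_i+\bar r(x-\bar x)\big)^\top d\ge0\quad\text{for all }x\in S_i,\ d\in\Phi_i.$$
\end{thm}
\noindent\textbf{Proof:} Exchanging the infimum with the finite minimum gives $e_rf=\min_ie_rf_i$, so
$$\dom e_rf=\bigcap_{i=1}^m\dom e_rf_i.$$
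By Theorem \ref{thm:piece}, $\bar r_i=\max\{0,-G_i\}$, and the $i$th set on the right is $\R^n$ for $r>\bar r_i$ and empty for $0\le r<\bar r_i$. Hence $\bar r=\max_i\bar r_i$, and at $r=\bar r$ the indices outside $\mathcal A$ may be dropped. Finally, $\bar r\ge-G_i$ for every $i$, so parts a) and c) of Theorem \ref{thm:piece} give the explicit condition.\qed

\medskip
A second look at the induction shows that finitely many of these inequalities suffice. Polyhedral structure of this kind is familiar in parametric quadratic programming; see \cite{klatte}.

\begin{cor}\label{cor:poly}
In Theorem \ref{thm:main}, the set $\dom e_{\bar r}f$ is polyhedral.
\end{cor}
\noindent\textbf{Proof:} It is enough to treat one piece with $G=-\bar r$. The Hessian $M=A+\bar rI$ of the function $q$ in \eqref{eq:ray} does not depend on $\bar x$, and neither do the Hessians of its restrictions to affine subspaces. So the finitely many directions chosen in the course of the induction in Lemma \ref{lem:ray} can be chosen independently of $\bar x$. Let $D$ consist of these directions and their negatives, viewed as unit vectors in $\R^n$. The induction uses only rays with directions in $D$, so $\Phi$ may be replaced by the finite set $\Phi\cap D$ in \eqref{eq:slope}. For a fixed $d$, that condition says
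$$\bar r\,d^\top\bar x\le b^\top d+\inf_{x\in S}d^\top Mx,$$
which defines a closed half-space, the whole space or the empty set.\qed

\section{Examples}\label{sec:ex}

The first example shows why \eqref{eq:slope} must range over the starting points $x$ as well as the directions. It appears in \cite[Example 5.2]{hp} as a case that the theorems there do not decide.

\begin{ex}
Let $\delta\ge0$, and let $f(x,y)=xy$ on $S=\{(x,y):|y|\le\delta\}$. Then $\bar r=0$, and $\dom e_0f$ is $\R^2$ if $\delta=0$ and empty if $\delta>0$.
\end{ex}
\noindent\textbf{Details:} The recession cone is the horizontal axis, so $G=0$ and $\Phi=\{(\pm1,0)\}$. Condition \eqref{eq:slope} asks that $\pm y\ge0$ throughout $S$.\qed

\medskip
The next example shows that, on a translated cone, the slope has to be measured at the apex.

\begin{ex}\label{ex:apex}
Let $f(x,y)=xy-x$ on $S=\{(x,1):x\ge0\}$. Then $\bar r=0$ and $\dom e_0f=\R^2$, although $b^\top d<0$ for the only $d\in\Phi$.
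\end{ex}
\noindent\textbf{Details:} The function vanishes on $S$. We have $G=0$, $d=(1,0)$ and $b^\top d=-1$. At the apex $\hat x=(0,1)$, however, $A\hat x+b=0$, so $H(\bar x;d)=0$, in agreement with Corollary \ref{cor:cone}.\qed

\medskip
In the last example, two pieces are active.

\begin{ex}
Let $f(x)=-(x+1)^2$ for $x\le0$, and $f(x)=-(x-1)^2$ for $x\ge0$. Then $\bar r=2$ and $\dom e_2f=[-1,1]$.
\end{ex}
\noindent\textbf{Details:} Both pieces have $G_i=-2$. The left piece gives the condition $2+2\bar x\ge0$, and the right piece gives $2-2\bar x\ge0$. This domain is reported as empty in \cite[Example 5.3]{hp}, but the identity
$$f(x)+(x-\bar x)^2=2|x|-2\bar xx+\bar x^2-1$$
confirms the value $[-1,1]$ directly.\qed

\section{Conclusion}\label{sec:conc}

Finiteness of the Moreau envelope of a PLQ function is decided on the rays contained in its pieces. The quadratic coefficient in \eqref{eq:ray} determines the threshold, and the linear coefficient determines the domain at the threshold. Two questions suggest themselves.
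\begin{itemize}
\item[i)] The induction behind Corollary \ref{cor:poly} may produce many redundant directions. How many inequalities can be needed to describe $\dom e_{\bar r}f$?
\item[ii)] For which non-polyhedral convex sets $S$ does Theorem \ref{thm:piece} c) remain true for every quadratic function?
\end{itemize}

\end{document}
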